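\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\mtry}{m_{\mathrm{try}}}

\title{A Short Proof of Consistency\\for the Balance-Guided Forest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balancing weights remove confounding only through the features they are asked to balance. The Balance-Guided Forest of Yi and Bradic learns these features by alternately growing a tree and refitting the weights. Their main theorem shows that a forest of stumps locates the propensity jumps that matter for the outcome, and it bounds the risk of the resulting treatment effect estimator. The difficulty is that splits and weights come from the same sample. The existing proof extends the weights to functions on the covariate space and bounds the pseudo-dimension of these extensions. We give a short proof that needs neither step. As long as no stump cuts near a jump, the weights belong to a finite list that can be written down without knowing on which side of the jump the nearby observations lie. One exponential moment and a union bound show that no member of the list balances the two sides. The argument recovers the theorem in full and also sharpens its rate.
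\end{abstract}

\section{Introduction}
\label{sec:introduction}

Treated and untreated units in an observational study usually have different covariate distributions. Balancing methods reweight each group until chosen covariate features have the same means as in a target population \citep{hainmueller2012,zubizarreta2015}. Confounding that the features cannot express survives the reweighting \citep{clivio2024}. Trees are a convenient way to learn the features from data, either through a forest kernel \citep{de2025} or through a partition on which the weights are estimated directly \citep{angelim2026}.

The Balance-Guided Forest (BGF) of \citet{yi2026} lets the current weights influence the next tree. Their main result, Theorem~2 of that paper, concerns stumps and a propensity score that is an additive step function. It bounds the distance from the relevant jumps to the selected cutoffs, and the mean-squared error of the estimated average treatment effect (ATE). The plan of the proof is natural. Refitting makes the split scores small, a jump far from every cutoff keeps some score large, and a forest with cutoffs near the jumps has little bias.

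Most of the work lies in the middle claim. In the proof of \citet{yi2026}, the only one known to us, the Karush--Kuhn--Tucker conditions first extend the weights to the whole covariate space. A pseudo-dimension count, a uniform entropy bound, and the Efron--Stein inequality then control the extensions. A case analysis finds a cutoff with a large population score. This cutoff depends on the sample, so population and empirical scores must be compared uniformly over cutoffs, including those near the boundary.

We replace these steps with one observation. \emph{A forest that has not cut near a jump cannot tell on which side of it the nearby observations lie.} We therefore erase that information and condition on what remains. The possible weight vectors then form a fixed finite list, while the erased positions are independent and favor one side of the jump. With high probability, every vector on the list is unbalanced at one of four cutoffs, and these cutoffs can be chosen before the sample is drawn. No population score is needed. The only outside results we use are the inequalities of Hoeffding and of Dvoretzky, Kiefer, and Wolfowitz.

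Several ingredients are borrowed. Counting the short descriptions of an algorithm's output is the sample compression method of \citet{littlestone1986} and \citet{floyd1995}. The first and last parts of the plan follow \citet{yi2026}. We use their error decomposition and their follow-the-leader comparison, which comes from online learning \citep{kalai2005,shalev2012}, and we prove both parts in shorter form. The two parts share one comparator obtained by rejection sampling \citep{vonneumann1951}, a device used in place of importance weights by \citet{zadrozny2003}.

The new proof also gives a better bound. For signal exponent $\nu\ge0$, the guaranteed mean-squared error becomes $n^{-1/(\nu+2)}$ in place of $n^{-1/(2\nu+2)}$.

\section{Balancing with Stump Forests}
\label{sec:setup}

\subsection{Weights and imbalance}

Observations $(X_i,A_i,Y_i)$ are i.i.d., with $X_i\in[0,1]^p$ and $A_i\in\{0,1\}$. The law of $X$ is $Q$, its law in arm $a$ is $P_a$, and $Qf$ stands for $\int f\,dQ$. Put
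\[
 \pi_a=\Prb(A=a),\qquad e_a(x)=\Prb(A=a\mid X=x),\qquad \mu_a(x)=\E(Y\mid A=a,X=x).
\]
The target is $\theta=Q(\mu_1-\mu_0)$, which is the ATE under consistency, unconfoundedness, and overlap.

For a sample of size $n$, let $Q_n$ be the empirical covariate law, $\calI_a=\{i:A_i=a\}$, and $n_a=|\calI_a|$. Given a cap $C>1$, the feasible weights and their imbalance on a function $f$ are
\[
 \calW_a=\Bigl\{w\in[0,C/n_a]^{\calI_a}:\sum_{i\in\calI_a}w_i=1\Bigr\},
 \qquad
 D_a(w;f)=\sum_{i\in\calI_a}w_if(X_i)-Q_nf.
\]
The imbalance is linear in $f$ and vanishes on constants. For a set $H$ we write $D_a(w;H)=D_a(w;\one_H)$.

We identify a stump with its left leaf $H_{j,u}=\{x:x_j\le u\}$, where $u=1$ represents a root-only tree. The weights \emph{fitted} to stumps $H_1,\ldots,H_t$ with penalty $\lambda>0$ are the unique minimizer over $\calW_a$ of
\begin{equation}
 F_{a,t}(w)=\sum_{b=1}^t\bigl\{2D_a(w;H_b)^2+\lambda\|w\|^2\bigr\},
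 \label{eq:criterion}
\end{equation}
where the norm is Euclidean. The two leaves of a stump have opposite imbalances, so \eqref{eq:criterion} is $t$ times the kernel criterion of \citet[equation~(15)]{yi2026}.

\subsection{Splits, feedback, and estimation}

Depth-one BGF uses independent nuisance, structure, and analysis samples $\calD_N,\calD_S,\calD_A$ of sizes $N,n,n$, and deterministic penalties $\lambda_S,\lambda_A>0$. The nuisance sample supplies regressions $\widehat\mu_0,\widehat\mu_1$ with $|\widehat\mu_a|\le G$ for a fixed $G$.

The forest is grown on $\calD_S$. Let $w_{a,0}$ be uniform, and let $w_{a,t}$ be fitted to $H_1,\ldots,H_t$ with $\lambda=\lambda_S$. A stump is \emph{admissible} if each leaf holds at least $m\ge1$ observations. Its score after $t$ rounds is
\begin{equation}
 \Gamma_t(H)=\sum_{a=0}^1D_a(w_{a,t};H)^2\bigl\{Q_n(\widehat\mu_a\mid H)-Q_n(\widehat\mu_a\mid H^c)\bigr\}^2.
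 \label{eq:score}
\end{equation}
Round $t+1$ draws a fresh uniform set of $\mtry$ coordinates and takes for $H_{t+1}$ an admissible stump of largest score in those coordinates. Ties, including the position of a cutoff between neighboring observations, are settled by any fixed measurable rule. If a structure arm is empty or no stump is admissible, the trees are root-only and all scores, and their maxima, are taken to be zero.

After $B$ rounds, weights $\widehat w_a$ are fitted to $H_1,\ldots,H_B$ on $\calD_A$ with $\lambda=\lambda_A$. The estimator, computed on $\calD_A$, is
\[
 \widehat\theta=\sum_{i\in\calI_1}\widehat w_{1,i}Y_i-\sum_{i\in\calI_0}\widehat w_{0,i}Y_i,
\]
with $\widehat\theta=0$ if an analysis arm is empty.

\section{Theory}
\label{sec:theory}

We take up three questions in turn. How large is the risk once the forest is fixed? How small does refitting make the scores? Why is a small score impossible while a jump remains unsplit? The answers combine in Theorem~\ref{thm:main}. Appendix~\ref{app:proofs} contains all proofs.

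\subsection{Risk for a fixed forest}

\begin{assumption}[Overlap and additive outcomes]
\label{ass:regular}
The dimension $p$ is fixed and $Q$ is uniform on $[0,1]^p$. There are constants $\pi_*>0$ and $1\le C_*<C$ with $\pi_a\ge\pi_*$ and $e_a\ge\pi_a/C_*$ almost everywhere, for both arms. Further, $\mu_a(x)=c_a+\sum_jf_{aj}(x_j)$ for absolutely continuous $f_{aj}$ of integral zero, and
\[
 |\mu_a|\le M,\qquad \operatorname{Var}(Y\mid X,A)\le\sigma_Y^2,\qquad
 R^2:=\sum_{a,j}\int_0^1(f_{aj}')^2<\infty.
\]
\end{assumption}

Overlap provides one feasible weight vector that nearly balances every stump. Here and below, quantities attached to an empty arm are read as zero.

\begin{lemma}[A comparator]
\label{lem:comparator}
Under Assumption~\ref{ass:regular}, a sample of size $n$ admits a randomized $w_a^\circ\in\calW_a$ such that, for each $j$,
\[
 \E\frac1{n_a}\le\E\|w_a^\circ\|^2\le\frac Kn,
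 \qquad
 \E\sup_uD_a(w_a^\circ;H_{j,u})^2\le\frac Kn,
\]
where $K$ depends only on $(\pi_*,C_*,C)$.
\end{lemma}

The cutoffs of a forest divide the cube into a grid of boxes, which we call \emph{cells}. Let $\bar\mu_a$ and $\bar e_a$ be the cellwise averages of $\mu_a$ and $e_a$ under $Q$. Define $\Delta_a$ so that $\bar\mu_a+\Delta_a$ is the cellwise average of $\mu_a$ under $P_a$.

\begin{theorem}[Risk for a fixed forest]
\label{thm:risk}
Under Assumption~\ref{ass:regular}, any $B$ stumps chosen independently of $\calD_A$ satisfy
\begin{equation}
 \E\{(\widehat\theta-\theta)^2\mid H_1,\ldots,H_B\}
 \le K\Bigl\{\frac{M^2+\sigma_Y^2+BR^2}{n}+\sum_{a=0}^1(P_a|\Delta_a|)^2\Bigr\},
 \label{eq:risk}
\end{equation}
where $K$ depends only on $(\pi_*,C_*,C,\lambda_A)$. If a bounded function $\widetilde e$ is uncorrelated with $\mu_a$ under $Q$ within every cell, then
\begin{equation}
 \pi_aP_a|\Delta_a|\le Q\bigl|(e_a-\widetilde e)(\mu_a-\bar\mu_a)\bigr|.
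 \label{eq:confounding}
\end{equation}
\end{theorem}

This contains Theorem~1 of \citet{yi2026}, whose product bound follows by taking $\widetilde e=\bar e_a$ and applying Cauchy--Schwarz. The freedom to choose $\widetilde e$ will let us pass directly from cutoff error to bias.

\subsection{Feedback and the available scores}

Only one round in which all scores are small is needed. Define
\[
 \Gamma_*=\min_{1\le t<B}\ \max_{H\text{ admissible}}\Gamma_t(H),
 \qquad
 s_{n,B}=\frac p{\mtry}(1+\lambda_S)\Bigl(\frac1n+\frac1{B\lambda_S}\Bigr).
\]
The maximum ranges over all $p$ coordinates, whether or not they are offered.

\begin{proposition}[A round with small scores]
\label{prop:score}
Under Assumption~\ref{ass:regular} and for $B\ge2$, we have $\E\Gamma_*\le KG^2s_{n,B}$, where $K$ depends only on $(p,\pi_*,C_*,C)$.
\end{proposition}

Adding an unbalanced stump raises the minimum of \eqref{eq:criterion}, and the comparator limits the total rise. This is the mechanism behind Lemma~1 and Proposition~1 of \citet{yi2026}.

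\subsection{Threshold recovery}

\begin{assumption}[Step propensity]
\label{ass:jumps}
The propensity is a fixed finite sum
\[
 e_1(x)=\alpha_0+\sum_{j\in J_e}\sum_{\ell=1}^{L_j}c_{j\ell}\one\{x_j>\xi_{j\ell}\},
 \qquad 0<\xi_{j1}<\cdots<\xi_{jL_j}<1.
\]
Let $J_c$ consist of those $j\in J_e$ for which $f_{0j}$ or $f_{1j}$ is not identically zero. The jumps $\xi_{j\ell}$ with $j\in J_c$ are called relevant, and they satisfy $|c_{j\ell}|\ge\kappa$ for a fixed $\kappa\in(0,1]$.
\end{assumption}

Fix $r_0\in(0,1)$ such that every relevant jump is more than $2r_0$ away from $0$, from $1$, and from the other jumps in its coordinate. Put
\[
 \Lambda=\log\binom{np+B}{B}\le B\{1+\log(1+np/B)\}.
\]
The next lemma is the central step.

\begin{lemma}[An unsplit jump cannot be balanced]
\label{lem:mask}
Let Assumptions~\ref{ass:regular} and~\ref{ass:jumps} hold. Fix an arm $a$, a relevant jump $\xi=\xi_{j\ell}$, a radius $0<r\le r_0$, and points
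\[
 \xi-r\le u_1<u_2\le\xi\le u_3<u_4\le\xi+r,
 \qquad \min(u_2-u_1,\,u_4-u_3)\ge r/3.
\]
For a sample of size $n$, outside an event of probability at most $e^{\Lambda-cnr}+e^{-cnr^2}$,
\[
 \max_{1\le k\le4}|D_a(w;H_{j,u_k})|\ge\kappa r/72
\]
holds simultaneously for all $w$ fitted to at most $B$ stumps, none of which cuts coordinate $j$ in $[\xi-r,\xi+r]$. The constant $c>0$ depends only on $(\pi_*,C,\kappa)$.
\end{lemma}

The lemma covers all such forests at once, so it does not matter how the stumps were selected. To turn imbalance into a large score, the four points must also carry an outcome contrast. Write
\[
 \widehat b_{aj}(u)=Q(\widehat\mu_a\mid H_{j,u})-Q(\widehat\mu_a\mid H_{j,u}^c).
\]

\begin{assumption}[Outcome contrast]
\label{ass:signal}
Fix $c_g>0$ and $\nu\ge0$. On an event $\calA_N\in\sigma(\calD_N)$ of probability at least $1-\varepsilon_N$, each $j\in J_c$ has an arm $a(j)$ such that every closed subinterval of $(0,1)$ of length $h>0$ contains a point $u$ with $|\widehat b_{a(j)j}(u)|\ge c_gh^\nu$.
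\end{assumption}

Assumptions~\ref{ass:regular} and~\ref{ass:jumps} restate Assumptions~2 and~3 of \citet{yi2026}. Their Assumption~4 asks that such points fill a fixed fraction of each interval, so it implies Assumption~\ref{ass:signal}.

Let $Z_j$ consist of $0$, $1$, and the cutoffs of $H_1,\ldots,H_B$ in coordinate $j$. Set
\[
 d_B=\max_{j\in J_c,\ \ell\le L_j}\operatorname{dist}(\xi_{j\ell},Z_j),
 \qquad
 \rho_{n,B}=\varepsilon_N+\Bigl\{s_{n,B}+\frac Bn+\Bigl(\frac mn\Bigr)^2\Bigr\}^{1/(\nu+1)},
\]
with $d_B=0$ if no jump is relevant.

\begin{theorem}[ATE consistency]
\label{thm:main}
Under Assumptions~\ref{ass:regular}--\ref{ass:signal}, depth-one BGF satisfies
\begin{align}
 \E d_B^2&\le K\rho_{n,B},\label{eq:main-distance}\\
 \E(\widehat\theta-\theta)^2&\le K\Bigl\{\frac{M^2+\sigma_Y^2+BR^2}{n}+M^2\rho_{n,B}\Bigr\},\label{eq:main-risk}
\end{align}
with $K$ free of $(N,n,B,R,M,m,\sigma_Y^2,\lambda_S)$. In particular, $d_B\to0$ and $\widehat\theta\to\theta$ in $L_2$ when the penalties are fixed, $B\to\infty$, and $B/n$, $m/n$, $\varepsilon_N$ tend to zero.

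If $m\le r_0n/2$, both bounds also hold with $\rho_{n,B}$ replaced by
\[
 \rho'_{n,B}=\varepsilon_N+s_{n,B}^{1/(\nu+1)}+(\Lambda/n)^2.
\]
\end{theorem}

The first paragraph is Theorem~2 of \citet{yi2026}. The second is what the proof gives directly, and it is sharper: for $B\le n$ we will see that $(\Lambda/n)^2\le4pB/n$, and this term is not raised to the power $1/(\nu+1)$.

To compare rates, neglect $\varepsilon_N$ and fix everything except $n$ and $B$. The best choice in $\rho_{n,B}$ is $B\asymp n^{1/2}$, which gives $O(n^{-1/(2\nu+2)})$ in both bounds. With $\rho'_{n,B}$ and $B\asymp n^{(\nu+1)/(\nu+2)}$, the mean-squared error is $O(n^{-1/(\nu+2)})$, an improvement for every $\nu>0$. For $\nu=0$ the risk rate is unchanged, but $B\asymp(n/\log n)^{2/3}$ gives $\E d_B^2=O\{(\log n/n)^{2/3}\}$.

\section{Discussion}

Reusing the structure sample costs one binomial coefficient. The count carries a logarithm that a pseudo-dimension bound avoids. Nothing is lost, because in Lemma~\ref{lem:mask} the count competes with an exponent of order $nr$ rather than $nr^2$. It therefore limits the resolution only at the scale $\Lambda/n$.

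The proof of Lemma~\ref{lem:mask} never uses the quadratic form of \eqref{eq:criterion}. It applies to any rule that selects a vector in $\calW_a$ from the treatment labels and the multiset of sample leaves. The restriction to stumps and to uniform covariates remains, as does the term $BR^2/n$. We make no claim that the rates are optimal.

\appendix
\section{Proofs for Section~\ref{sec:theory}}
\label{app:proofs}

The letters $K$ and $c$ denote positive constants, not always the same, with the dependence allowed in the statement being proved. We use two inequalities for $k$ i.i.d.\ real variables and $z>0$. If the variables lie in $[-G,G]$, their average exceeds its mean by $z$ with probability at most $e^{-kz^2/(2G^2)}$, and likewise for the lower tail \citep{hoeffding1963}. The uniform distance between their empirical and true distribution functions exceeds $z$ with probability at most $2e^{-2kz^2}$. This is the Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart1990}. Integrating it shows that the squared distance has mean at most $1/k$.

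\subsection{Proof of Lemma~\ref{lem:comparator}}

\begin{proof}
Keep each unit of arm $a$ independently with probability $\pi_a/\{C_*e_a(X_i)\}\le1$, and let $\calJ$ be the kept set. Then $\Prb(i\in\calJ\mid X_i)=\pi_a/C_*$ is constant. Hence, given $\calJ$, the covariates are still i.i.d.\ with law $Q$.

Put $\eta=\pi_*(C/C_*-1)/2$. The variable $C|\calJ|-n_a$ is a sum of $n$ i.i.d.\ terms, each bounded by $C$ in absolute value and of mean at least $2\eta$. By Chebyshev's inequality, the event $\mathcal E=\{C|\calJ|\ge n_a+\eta n\}$ fails with probability at most $K/n$.

Let $w_a^\circ$ be uniform on $\calJ$ if $\mathcal E$ holds, and uniform on $\calI_a$ otherwise. It is feasible in both cases. Its squared norm and squared stump imbalances are at most one, so $\mathcal E^c$ contributes at most $K/n$ to each expectation. On $\mathcal E$ we have $|\calJ|\ge\eta n/C$, and thus $\|w_a^\circ\|^2\le C/(\eta n)$. On this event $D_a(w_a^\circ;H_{j,u})$ is the difference at $u$ between the empirical distribution functions of coordinate $j$ in $\calJ$ and in the whole sample. Comparing each with the uniform distribution function, conditionally on $\calJ$, gives
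\[
 \E\Bigl\{\one_{\mathcal E}\sup_uD_a(w_a^\circ;H_{j,u})^2\Bigr\}
 \le\E\frac{2\,\one\{|\calJ|\ge\eta n/C\}}{|\calJ|}+\frac2n\le\frac Kn.
\]
Finally, $1/n_a\le\|w_a^\circ\|^2$ by Cauchy--Schwarz.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:risk}}

\begin{proof}
Fix the forest. An analysis arm is empty with probability at most $2(1-\pi_*)^n\le K/n$, and the error is then $|\theta|\le2M$. Otherwise fix an arm and write $w=\widehat w_a$. Since $Q\bar\mu_a=Q\mu_a$,
\begin{align*}
 \sum_{i\in\calI_a}w_iY_i-Q\mu_a
 ={}&\sum_{i\in\calI_a}w_i\{Y_i-\bar\mu_a(X_i)-\Delta_a(X_i)\}+\sum_{i\in\calI_a}w_i\Delta_a(X_i)\\
 &+(Q_n-Q)\bar\mu_a+D_a(w;\bar\mu_a).
\end{align*}

Given the labels and cells of the units, $w$ is fixed, and the first sum has independent centered terms. Its conditional variance is at most $(M^2+\sigma_Y^2)\|w\|^2\le C(M^2+\sigma_Y^2)/n_a$. The second sum is bounded in absolute value by $C$ times the average of $|\Delta_a(X_i)|$ over $\calI_a$. Given the labels, its second moment is therefore at most $C^2\{(P_a|\Delta_a|)^2+4M^2/n_a\}$. Lemma~\ref{lem:comparator} bounds $\E(1/n_a)$ in both places. The third term has variance at most $M^2/n$.

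For the fourth term, note that $\bar\mu_a$ is obtained by averaging each $f_{aj}$ between consecutive cutoffs. By the mean value theorem, these averages are values of $f_{aj}$ at an increasing sequence of points. Their absolute increments thus sum to at most $\int_0^1|f_{aj}'|$, and their squared increments to at most $\int_0^1(f_{aj}')^2$. Assigning each increment to one stump with that cutoff gives, almost everywhere,
\[
 \bar\mu_a=\text{constant}+\sum_{b=1}^B\gamma_b\one_{H_b},\qquad \sum_{b=1}^B\gamma_b^2\le R^2.
\]
By Cauchy--Schwarz and optimality,
\[
 D_a(w;\bar\mu_a)^2\le R^2F_{a,B}(w)\le R^2F_{a,B}(w_a^\circ).
\]
The right side has mean at most $KBR^2/n$ by Lemma~\ref{lem:comparator}. Combining the four terms in both arms proves \eqref{eq:risk}.

On a cell $U$, the definition of $\Delta_a$, the identity $\pi_a\,dP_a=e_a\,dQ$, and the hypothesis on $\widetilde e$ give
\[
 \pi_aP_a(\one_U\Delta_a)=Q\{\one_Ue_a(\mu_a-\bar\mu_a)\}=Q\{\one_U(e_a-\widetilde e)(\mu_a-\bar\mu_a)\}.
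\]
As $\Delta_a$ is constant on $U$, summing absolute values over the cells proves \eqref{eq:confounding}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:score}}

\begin{proof}
We may restrict to samples with both arms nonempty, since otherwise all scores vanish. Fix an arm and drop its index. Let $V_t=F_t(w_t)$, and for $1\le t<B$ put
\[
 x=|D(w_{t+1};H_{t+1})|,\qquad y=\|w_{t+1}-w_t\|.
\]
The function $F_t-t\lambda_S\|\cdot\|^2$ is convex, and $w_t$ minimizes $F_t$ over a convex set. Hence $F_t(w_{t+1})\ge V_t+t\lambda_Sy^2$, and so $V_{t+1}-V_t\ge2x^2+t\lambda_Sy^2$. Two applications of Cauchy--Schwarz yield
\[
 D(w_t;H_{t+1})^2\le(x+\sqrt n\,y)^2\le\Bigl(\frac12+\frac n{t\lambda_S}\Bigr)(V_{t+1}-V_t).
\]
Multiply by $t$, sum, and use $V_B\le F_B(w^\circ)$:
\begin{equation}
 \sum_{t=1}^{B-1}t\,D(w_t;H_{t+1})^2\le\Bigl(B+\frac n{\lambda_S}\Bigr)F_B(w^\circ).
 \label{eq:budget}
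\end{equation}
Lemma~\ref{lem:comparator}, summed over the $p$ coordinates, gives $\E F_B(w^\circ)\le KB(1+\lambda_S)/n$.

Given the data and the first $t$ rounds, the coordinate of a best admissible stump is offered with probability at least $\mtry/p$. The contrasts in \eqref{eq:score} are at most $2G$ in absolute value. Therefore
\[
 \frac{\mtry}p\,\E\Gamma_*\le\E\Gamma_t(H_{t+1})\le4G^2\sum_{a=0}^1\E D_a(w_{a,t};H_{t+1})^2.
\]
Multiply by $t$ and sum over $1\le t<B$. The claim follows from \eqref{eq:budget} and $\sum_{t<B}t\ge B^2/4$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mask}}

\begin{proof}
\emph{Step 1: a test function.} Name the intervals $(u_1,u_2]$ and $(u_3,u_4]$ as $I^+$ and $I^-$, with $I^+$ on the side of $\xi$ where $e_a$ is larger. With the other coordinates held fixed, $e_a$ takes constant values $e^+$ and $e^-$ on them, and $e^-\le e^+-\kappa\le(1-\kappa)e^+$. Define
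\[
 g(x)=\frac r3\Bigl\{\frac{\one\{x_j\in I^-\}}{|I^-|}-\Bigl(1-\frac\kappa2\Bigr)\frac{\one\{x_j\in I^+\}}{|I^+|}\Bigr\}.
\]
Then $|g|\le1$, and $g$ is a combination of the four indicators $\one_{H_{j,u_k}}$ with coefficients in $[-1,1]$. It is thus enough to show that $D_a(w;g)\le-\kappa r/18$. Since $Qg=\kappa r/6$, Hoeffding's inequality gives $Q_ng\ge\kappa r/9$ except with probability $e^{-cnr^2}$. It remains to prove that, except with probability $e^{\Lambda-cnr}$, every $w$ in the statement satisfies
\begin{equation}
 \sum_{i\in\calI_a}w_ig(X_i)\le\kappa r/18.
 \label{eq:goal}
\end{equation}

\emph{Step 2: masking.} Whenever $X_{ij}\in[\xi-r,\xi+r]$, replace this entry by $\xi$. Let $\calG$ be generated by the masked covariates and the labels. Given $\calG$, the $X_i$ are independent. An unmasked unit has $g(X_i)=0$. For a masked unit of arm $a$, the erased entry has density proportional to $e_a$ on $[\xi-r,\xi+r]$, and
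\[
 \int g\,e_a\,dx_j=\frac r3\Bigl\{e^--\Bigl(1-\frac\kappa2\Bigr)e^+\Bigr\}\le-\frac{\kappa re^+}6,
 \qquad
 \int g^2e_a\,dx_j\le\int|g|\,e_a\,dx_j\le\frac{2re^+}3.
\]
Thus $\E\{g(X_i)+z\,g(X_i)^2\mid\calG\}\le0$ for $i\in\calI_a$ and $0\le z\le\kappa/4$. As $\exp(y)\le1+y+y^2$ for $|y|\le1$, it follows that
\[
 \E[\exp\{z\,g(X_i)\}\mid\calG]\le1.
\]
For a $\calG$-measurable $w\in\calW_a$, the cap allows $z=\kappa n_aw_i/(4C)$ for unit $i$. Multiplying over $i$ and applying Markov's inequality gives
\begin{equation}
 \Prb\{w\text{ violates \eqref{eq:goal}}\mid\calG\}\le\exp(-\zeta n_a),\qquad \zeta=\frac{\kappa^2r}{72C}\le1.
 \label{eq:single}
\end{equation}

\emph{Step 3: counting.} By \eqref{eq:criterion}, fitted weights are determined by the labels and the multiset of index sets $\{i:X_i\in H_b\}$. A stump that does not cut coordinate $j$ in $[\xi-r,\xi+r]$ has the same index set before and after masking. Stumps produce at most $np$ nonempty index sets from the masked sample, and an empty set has the same effect in \eqref{eq:criterion} as the full one. There are $\binom{np+B}{B}=e^\Lambda$ multisets of at most $B$ elements from $np$ items. All weights in the statement therefore lie on a $\calG$-measurable list of at most $e^\Lambda$ vectors in $\calW_a$. By \eqref{eq:single}, the probability that one of them violates \eqref{eq:goal} is at most
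\[
 e^\Lambda\,\E e^{-\zeta n_a}=e^\Lambda\{1-\pi_a(1-e^{-\zeta})\}^n\le e^{\Lambda-\pi_*\zeta n/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Recall that $d_B\le1$. If $B=1$, then $s_{n,B}\ge1$ and both versions of \eqref{eq:main-distance} hold. If $m>r_0n/2$, then $\rho_{n,B}\ge(r_0/2)^2$ and \eqref{eq:main-distance} holds. In Steps 1 and 2 we may therefore assume $B\ge2$ and $m\le r_0n/2$.

\emph{Step 1: four cutoffs.} Fix a relevant jump $\xi=\xi_{j\ell}$ and let $\delta=\operatorname{dist}(\xi,Z_j)$. Fix $0<r\le r_0$ and a realization of $\calD_N$ in $\calA_N$, and put $a=a(j)$ and $\tau=c_g(r/3)^\nu$. Assumption~\ref{ass:signal} provides points $u_1,\ldots,u_4$ with $|\widehat b_{aj}(u_k)|\ge\tau$, one in each of
\[
 [\xi-r,\xi-2r/3],\qquad[\xi-r/3,\xi],\qquad[\xi,\xi+r/3],\qquad[\xi+2r/3,\xi+r].
\]
They do not depend on $\calD_S$, and they are spaced as Lemma~\ref{lem:mask} requires.

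Each of the eight leaves of the stumps $H_{j,u_k}$ has $Q$-mass at least $r_0$. By Hoeffding's inequality, both arms are nonempty and every leaf holds at least $r_0n/2\ge m$ observations, except with probability $Ke^{-cn}$. Given which observations fall in a leaf, they are i.i.d.\ from $Q$ conditioned on that leaf. A second application shows that, except with further probability $K\exp(-cnr^{2\nu})$, all eight leaf averages of $\widehat\mu_a$ are within $\tau/4$ of their population values. The four stumps are then admissible, and their empirical contrasts in arm $a$ are at least $\tau/2$ in absolute value.

Suppose that these properties and the conclusion of Lemma~\ref{lem:mask} hold, and that $\delta>r$. The lemma then applies to $w_{a,t}$ for every $1\le t<B$. In each such round one of the four stumps has score at least $(\kappa r\tau/144)^2=:c_0r^{2\nu+2}$, where $c_0>0$ does not depend on $r$. Collecting the exceptional probabilities, using $r\le1$, and averaging over $\calD_N$, we obtain
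\begin{equation}
 \Prb(\delta>r,\ \calA_N)\le\Prb(\Gamma_*\ge c_0r^{2\nu+2})+K\exp(-cnr^{2\nu+2})+\min\{1,e^{\Lambda-cnr}\}.
 \label{eq:tail}
\end{equation}
The $u_k$ do not appear in the inequality being averaged, so they need not be chosen measurably.

\emph{Step 2: integration.} Integrate \eqref{eq:tail} against $2r\,dr$ over $(0,r_0)$. The left side becomes $\E\{\one_{\calA_N}\min(\delta,r_0)^2\}$, which is at least $r_0^2\,\E(\one_{\calA_N}\delta^2)$. Extending the integrals on the right to $(0,\infty)$ gives
\[
 r_0^2\,\E(\one_{\calA_N}\delta^2)\le\E\bigl\{(\Gamma_*/c_0)^{1/(\nu+1)}\bigr\}+Kn^{-1/(\nu+1)}+\frac{\Lambda^2+2\Lambda+2}{(cn)^2}.
\]
The first two terms are at most $Ks_{n,B}^{1/(\nu+1)}$, by Jensen's inequality, Proposition~\ref{prop:score}, and $s_{n,B}\ge1/n$. The third is at most $K(\Lambda/n)^2$, because $\Lambda\ge\log2$. Summing over the finitely many relevant jumps and adding $\Prb(\calA_N^c)\le\varepsilon_N$ yields
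\[
 \E d_B^2\le K\rho'_{n,B}.
\]
If $B\le n$, the inequality $\log(1+x)\le\sqrt x$ gives $\Lambda\le B+\sqrt{npB}\le2\sqrt{npB}$. Hence $(\Lambda/n)^2\le4pB/n\le4p(B/n)^{1/(\nu+1)}$, and $\rho'_{n,B}\le K\rho_{n,B}$. If $B>n$, then $\rho_{n,B}\ge1$. In both cases \eqref{eq:main-distance} follows.

\emph{Step 3: the risk.} Form $\widetilde e$ from $e_a$ by moving every relevant jump $\xi_{j\ell}$ to a nearest point of $Z_j$. Then
\[
 Q|e_a-\widetilde e|\le d_B\sum_{j\in J_c}\sum_{\ell\le L_j}|c_{j\ell}|\le Kd_B.
\]
Within a cell, up to a null set, $\widetilde e$ depends only on the coordinates in $J_e\setminus J_c$. The function $\mu_a$ does not depend on those coordinates. Since the coordinates are independent within a cell, \eqref{eq:confounding} applies. Together with $|\mu_a-\bar\mu_a|\le2M$, it gives $P_a|\Delta_a|\le KMd_B$. Substituting in \eqref{eq:risk} and taking expectations,
\[
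 \E(\widehat\theta-\theta)^2\le K\Bigl\{\frac{M^2+\sigma_Y^2+BR^2}{n}+M^2\,\E d_B^2\Bigr\}.
\]
This proves both versions of \eqref{eq:main-risk}. Under the stated limits $\rho_{n,B}\to0$ and $B/n\to0$, which gives convergence in $L_2$.
\end{proof}

\end{document}
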